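# IRRATIONAL CUTTING-PLANES FOR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

### Abstract

Jeroslow's two rules generate every valid inequality of a bounded complementarity system. We count the cuts needed to derive a given inequality exactly, when cuts may be reused. We show that, even for integer data, this number depends on the field from which the coefficients are taken.

For a system in $r$ variables, a real number field of degree $d$ saves at most a factor $\min(d,r+1)$ over the rationals. The bound $d$ is best possible for every such field, and a saving of $(1/4-o(1))r$ can occur. If at most $r^{1-\varepsilon}$ cuts may be stored at one time, then polynomially many irrational cuts can suffice where $2^{r^{\Omega(1)}}$ rational cuts are necessary. It is $\exists\mathbb R$-hard to approximate the least number of real cuts within any constant factor below two.

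The same results hold for split cuts in mixed 0-1 programs. With $\Omega(r/\log r)$ in place of $r/4$, they hold for lift-and-project cuts in pure 0-1 programs.

**Key Words:** 1. Cutting-planes; 2. Complementarity; 3. Ordered fields; 4. Length of derivations.

---

Jeroslow [16] proved that two rules of deduction are complete for bounded complementarity systems, and noted in his Remark 2 that the underlying theory holds over any ordered field. For rational data, rational cuts therefore suffice. We ask whether they also suffice for a shortest derivation.

They do not, and we determine how much can be lost (Theorems 1 and 5 below). The loss becomes exponential when the pool of stored cuts is limited (Theorem 6). Moreover, the solvability of any system of polynomial equations can be made to govern the length of a shortest derivation (Corollary 7). The proofs use linear algebra, the theory of linear inequalities, and one counting theorem from [18], which is stated where it is needed.

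## Section 1. Motivation and Preliminary Results

We identify an inequality $G\ge0$ with the affine function $G$. A *system* in $r$ variables has finitely many *axioms*, which always include upper and lower bounds on every variable. It also has a family of *disjunctions* $(H_0,H_1)$, each asserting that $H_0\ge0$ or $H_1\ge0$. We treat three kinds of system.

- **(C) Complementarity.** There is a disjunction $(-y,-y')$ for each pair of variables subject to $y,y'\ge0$, $yy'=0$.
- **(P) Pure 0-1.** There is a disjunction $(-z,z-1)$ for each variable $z$.
- **(M) Mixed 0-1.** The disjunctions are all the splits $(\pi_0-\pi z,\ \pi z-\pi_0-1)$, where $z$ is the vector of 0-1 variables and $\pi,\pi_0$ are integral.

Let $F$ be an ordered field containing the data. A *derivation over $F$* of a *target* $T$ is a sequence of *cuts* $G_1,\dots,G_L$, each with a disjunction, such that

$$G_i\in\operatorname{cone}(1,\text{ axioms},\,G_1,\dots,G_{i-1},\,H_e)\quad\text{for } e=0,1,\tag{1}$$

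and $T\in\operatorname{cone}(1,\text{ axioms},\,G_1,\dots,G_L)$. All coefficients and multipliers lie in $F$, and the multipliers are part of the derivation. We write $\operatorname{len}_F$ for the least possible $L$.

In case (C), a cut is one application of Jeroslow's complementarity rule [16, Corollary 10], and applications of his linear combination rule are not counted. In case (P) it is an application of Blair's rule [4], that is, a lift-and-project cut [2]. In case (M) it is a split cut [8].

An inequality is *used* wherever it has a non-zero multiplier. The *pool* after cut $m$ consists of those of $G_1,\dots,G_m$ that are used for a later cut or for $T$. The largest cardinality of a pool is the *pool size* of the derivation.

Several earlier results bear on our question. Chvátal–Gomory refutations and branching refutations can be rewritten, with little or no loss, using integers of polynomial length [7], [9]. The exponential lower bounds of Dash [10] and Sheshadri [19] hold whatever the coefficients, so they do not distinguish between fields. De Rezende et al. [11] showed that large integer coefficients are more powerful than small ones when space is limited, and Theorem 6 is a counterpart for irrational coefficients.

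Dependence on the field is known for two measures of the size of a formulation: non-negative rank [6], [20] and relaxation complexity [1]. We know of no earlier example for the length of cutting-plane derivations.

We begin with the limit on what a larger field can save.

**Theorem 1:** Let $K\subseteq F$ be ordered fields, and let a system in $r$ variables and a target have coefficients in $K$. Then

$$\operatorname{len}_F\le\operatorname{len}_K\le\min([F:K],\,r+1)\cdot\operatorname{len}_F .$$

**Proof:** The first inequality is clear. Put $d=\min([F:K],r+1)$. We replace each cut $G_i$ over $F$ by at most $d$ cuts over $K$, of which it is a non-negative combination.

Suppose this has been done before $G_i$. The functions satisfying (1), with the replacements in place of $G_1,\dots,G_{i-1}$, form a polyhedral cone defined over $K$. Its extension to $F$ contains $G_i$. Also, $G_i$ lies in a linear subspace of dimension at most $d$ that is defined over $K$: expand its coefficients in a basis of $F$ over $K$, or take the whole space.

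The intersection of the cone and the subspace has finitely many generators over $K$. These also generate it over $F$, since Fourier–Motzkin elimination proceeds identically in both fields. By Carathéodory's theorem, $G_i$ is a non-negative combination of at most $d$ of them.

Finally, the multipliers for $T$ solve a linear system over $K$, and so can be chosen in $K$. Q.E.D.

All our examples have a common form. There are $t$ *bits* and a vector $x$ of real variables. A *pair* $(Z,f)$ consists of a non-empty subcube $Z\subseteq\{0,1\}^t$ and a linear form $f(x)$. It is read as "$f\ge0$ when the bits lie in $Z$." A *conditional system* is a finite set of *initial* pairs and a target form, all with integer coefficients.

Let $Y_Z$ be the sum of the symbols $y_{j,e}$ for which $Z$ fixes bit $j$ to the value $e$. A conditional system is *realized* by the axioms

$$f(x)+Y_Z\ge0\qquad\text{for each initial pair }(Z,f),\tag{2}$$

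in one of three ways.

- **(C)** The $y_{j,e}$ are variables in $[0,1]$ with $y_{j,0}\,y_{j,1}=0$, and $-1\le x_i\le1$. After a translation of $x$, this is a bounded instance of the system (CMP) of [16].
- **(M)** We put $y_{j,0}=z_j$ and $y_{j,1}=1-z_j$ for a 0-1 variable $z_j$, and again $-1\le x_i\le1$.
- **(P)** The bits are as in (M). Each $x_i$ abbreviates $z_{i,1}+\dots+z_{i,2N}-N$, for a *group* of $2N$ new 0-1 variables. The only axioms besides (2) are the 0-1 bounds.

In each realization, $(-y_{j,0},-y_{j,1})$ is a disjunction. This gives the usual simulation of branching by cuts (cf. [10]).

*Enumeration.* Choose $h$ bits. Suppose that, for each value $\tau$ of these bits, some $f+\mu Y_\tau$ is a non-negative combination of available inequalities. Since $y\ge0$, one large $\mu\ge0$ serves for all $\tau$. For a proper prefix $\tau'$, followed by bit $j$, we have

$$f+\mu Y_{\tau'}=(f+\mu Y_{\tau'e})+\mu(-y_{j,e}),\qquad e=0,1 .$$

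Hence $f\ge0$ follows with $2^h-1$ cuts. In depth-first order, at most $h$ of these are in the pool at one time.

For lower bounds we discard the coefficients of the $y_{j,e}$. A *skeleton* is a sequence of pairs, called *steps*, with the following properties. Each step $(Z,f)$ has a *branching bit* $j$, and we write $Z^e=\{\omega\in Z:\omega_j=e\}$.

- For each $e$ with $Z^e\neq\emptyset$, the form $f$ is a specified linear combination of the forms of initial pairs and earlier steps whose subcubes contain $Z^e$.
- The target is a specified linear combination of the forms of initial pairs and steps whose subcube is $\{0,1\}^t$.

Pools are defined as for derivations.

**Lemma 2:** In any of the three realizations, a derivation over $F$ with $L$ cuts and pool size $s$ yields a skeleton over $F$ with at most $L$ steps and pool size at most $s$. In case (P) we assume

$$(4N+2)L<2^N.\tag{3}$$

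**Proof:** *Cases (C) and (M).* For $\omega\in\{0,1\}^t$, let $p_\omega$ be the point with $x=0$, $y_{j,\omega_j}=0$ and $y_{j,1-\omega_j}=1$. It is feasible. So for every axiom or cut $G$, the value $G(p_\omega)$ is a non-negative affine function of $\omega$, and its zero set $Z(G)$ is a subcube or is empty. Let $f(G)$ be the part of $G$ that is linear in $x$.

The axioms (2) give the initial pairs. Each bound, and the constant 1, has $Z(G)=\emptyset$ or $f(G)=0$. The steps will be the pairs $(Z(G),f(G))$ of the cuts with $Z(G)\ne\emptyset$. For such a cut, put $Z=Z(G)$ and write (1) as

$$G=\mu_eH_e+\sum\lambda_{G'}G',\qquad \mu_e\ge0,\quad \lambda_{G'}>0.\tag{4}$$

As $H_e$ does not involve $x$, we have $f(G)=\sum\lambda_{G'}f(G')$. Every $G'$ in (4) vanishes at each $p_\omega$ where $G$ and $\mu_eH_e$ both vanish. In case (C), $H_e=-y_{j,e}$ vanishes on $Z^e$, so $j$ serves as the branching bit.

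In case (M), if some $\mu_e=0$, then that combination serves on all of $Z$, and any bit will do. Otherwise, each $\omega\in Z$ satisfies some $H_e\ge0$, and (4) then forces $H_e=0$ there. Thus $\pi\omega$ takes only the values $\pi_0,\pi_0+1$ on $Z$, so at most one free bit $j$ of $Z$ has $\pi_j\neq0$. Branch on this bit, or on any bit if there is none. Then $\pi\omega$ is constant on each $Z^e$, and one of $H_0,H_1$ vanishes there.

The target vanishes at every $p_\omega$, and so does each inequality used for it.

*Case (P).* Call a 0-1 point with $x=0$ a *base point*. The base points are feasible. They are the vertices of the section of the unit cube by $x=0$. By Farkas' lemma, every axiom or cut can therefore be written as

$$G=f(G)+\gamma+(\text{a positive combination of literals}),\qquad\gamma\ge0,$$

where $f(G)$ is a linear form in $x$ and a literal is $z$ or $1-z$. We may assume that the literals belong to distinct variables. For the axioms we take the evident expression.

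Choose the values $z^*$ of the group variables uniformly at random, with $N$ ones in each group. Any $N-1$ literals on distinct variables of one group all vanish with probability at most $2^{N+1}/\binom{2N}{N}\le(4N+2)2^{-N}$. Call a cut *kept* if $\gamma=0$ and all its group literals vanish at $z^*$. By (3), we can fix $z^*$ so that each kept cut has at most $N-2$ literals in each group.

Let $Z(G)$ be the subcube on which the bit literals of $G$ vanish. The steps will be the pairs $(Z(G),f(G))$ of the kept cuts.

Let a kept cut $G$ come from the disjunction on a variable $z$. If $z$ is a bit, take any $e$ with $Z(G)^e\ne\emptyset$. If $z$ is a group variable, let $e$ be its value in $z^*$. Let $B$ be the set of base points at which $z=e$ and all literals of $G$ vanish. Each $G'$ in (4) vanishes on $B$. Hence $G'$ is kept, if it is a cut, and $Z(G')$ contains $Z(G)^e$ in the first case and $Z(G)$ in the second. In the second case any branching bit will do.

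The definition of $B$ fixes at most $N-1$ variables in each group. Every other variable of the group takes both values on $B$, and so occurs in no literal of any $G'$. Comparing the coefficients of one such variable from each group in (4) gives $f(G)=\sum\lambda_{G'}f(G')$. The target is treated in the same way, with $B$ the set of all base points.

In all three cases a step uses only what its cut used, so the pool size does not increase. Q.E.D.

We next describe the source of irrationality. Let $\alpha>0$ be an algebraic integer with minimal polynomial $\varphi$ of degree $d$, and put $E=\mathbb Q[X]/(\varphi)$. Using the basis $1,X,\dots,X^{d-1}$, identify $E^\ell$ with $\mathbb Q^k$, where $k=d\ell$. An $\ell$ by $\ell$ matrix $g$ over $E$ has $k\ell$ rational *coordinates*. It acts on $\mathbb Q^k$, by an integer matrix if its coordinates are integers.

Let $\psi=\varphi(X)/(X-\alpha)$. Let $u_i\in\mathbb Q(\alpha)^k$ have $\psi$ in the $i$-th of its $\ell$ places and zero elsewhere. Since $\psi$ is monic and $X\psi\equiv\alpha\psi \pmod\varphi$, we have

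$$u_1\in e_d+\operatorname{span}(e_1,\dots,e_{d-1}),\qquad gu_i=\sum_{i'}g_{i'i}(\alpha)\,u_{i'} .\tag{5}$$

So every $g$ with positive coordinates maps $\operatorname{cone}(u_1,\dots,u_\ell)$ into itself. Rational subspaces behave quite differently. The next lemma combines a rank argument of Flanders [12] with a test set in the manner of Heintz and Schnorr [14].

**Lemma 3:** There is a list $\Gamma$ of $2^h=O(k^4\log k)$ invertible matrices over $E$, with $h\ge1$ and coordinates in $\{1,\dots,4k\}$, that has the following property. For all subspaces $A,B\subseteq\mathbb Q^k$ with $\dim A+\dim B\le k$, some $g\in\Gamma$ satisfies $gA\cap B=0$.

**Proof:** We may assume that $\dim A+\dim B=k$. Choose a matrix $g$ over $E$ for which the induced map $A\to\mathbb Q^k/B$ has the largest rank.

Suppose this map is not bijective. Take $a_0\in A\setminus\{0\}$ with $ga_0\in B$, and take $v\notin gA+B$. Since $E$ is a field, some matrix $g'$ over $E$ has $g'a_0=v$. Let $ga_1,\dots,ga_m$ be a basis of the image. For all but finitely many $\theta\in\mathbb Q$, the vectors $v$ and $(g+\theta g')a_i$, $1\le i\le m$, are independent modulo $B$. Also $(g+\theta g')a_0\equiv\theta v$. This contradicts maximality.

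Now let $\Psi_A,\Psi_B$ be basis matrices of $A,B$. We have shown that $\det g\cdot\det[g\Psi_A\mid\Psi_B]$, with $k$ by $k$ determinants, is a non-zero polynomial in the coordinates of $g$. Its degree is at most $2k$. By the Schwartz–Zippel lemma, it is non-zero on at least half of the $R=(4k)^{k\ell}$ points of the grid.

By [18], any $R$ polynomials of degree at most $k$ in $n$ variables have at most $\binom{Rk+n}{n}$ zero-patterns. We take one polynomial for each grid point, in the $n=k^2$ entries of $\Psi_A,\Psi_B$. As $A,B$ vary, at most $(k+1)(Rk+1)^{k^2}=2^{O(k^4\log k)}$ different sets of good grid points arise. With positive probability, a random list of $O(k^4\log k)$ grid points meets them all. Discard its singular members, and repeat others to make the length a power of two. Q.E.D.

## Section 2. The Main Results

We first show that the length of a derivation can express a problem of minimum rank.

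Let $C_\tau$, $\tau\in\{0,1\}^h$, be affine subspaces of $\mathbb Q^k$. Each is given by an integer point $c_\tau$ and a set $D_\tau$ of integer vectors spanning its directions. Let $\rho_F$ be the least dimension of a linear subspace of $F^k$ that meets every $C_\tau$, extended to $F$. Let $\kappa_F$ be the least number of generators of a cone that does so. Then $\rho_F\le\kappa_F\le\rho_F+1$.

Form a conditional system with bits $(\sigma,\tau)\in\{0,1\}^q\times\{0,1\}^h$, where $q,h\ge1$. Its variables are $x_0$ and $x=(x_1,\dots,x_k)$, and its target is $x_0$. The axioms (2) are

$$\begin{aligned}\pm x_i+Y_\sigma&\ge0&&\text{for all }\sigma\text{ and }1\le i\le k,\\ x_0-c_\tau x+Y_\tau\ge0,\qquad \pm bx+Y_\tau&\ge0&&\text{for all }\tau\text{ and }b\in D_\tau.\end{aligned}\tag{6}$$

In case (P), let $N$ be the least positive integer satisfying (3) for $L=(k+1)2^q+2^h$.

**Theorem 4:** In each realization of (6), and for every ordered field $F$,

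$$\rho_F\,(2^q-1)\ \le\ \operatorname{len}_F\ \le\ \kappa_F\,(2^q-1)+2^h-1.\tag{7}$$

**Proof:** For each generator $u$ of an optimal cone, derive $ux\ge0$ by enumerating $\sigma$. Since the cone meets $C_\tau$, some $x_0+\mu Y_\tau$ is now a non-negative combination of available inequalities. Enumerating $\tau$ gives the upper bound.

For the lower bound, apply Lemma 2 to a shortest derivation. Write each subcube as $Z'\times Z''$, and call $\dim Z'$ the *level* of the pair. A step is of the *first* or *second kind* according as its branching bit belongs to $\sigma$ or to $\tau$. The pairs used by a step have at least its level, except that the level may drop by one at a step of the first kind.

Fix $\sigma$ and $i\in\{1,\dots,q\}$, and consider only pairs with $\sigma\in Z'$. Let $m(\sigma,i)$ count the steps of the first kind of level exactly $i$, together with the steps of the second kind of level below $i$. We claim that

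$$m(\sigma,i)\ge\rho_F.\tag{8}$$

Call a branch $e$ of a step *admissible* if $Z^e$ contains a point $(\sigma,\tau)$. A step of the first kind has one admissible branch, and a step of the second kind has one or two.

We define vectors $v(a)\in F^k$ for the pairs $a$, in order. If an admissible branch $e$ of a step $a$ has the combination $f_a=\sum\lambda_{a'}f_{a'}$, put $v(a,e)=\sum\lambda_{a'}v(a')$. Then set:

- $v(a)=0$, if $a$ has level at least $i$;
- $v(a)=\pm e_j$, if $a$ is an initial pair from the first line of (6), with form $\pm x_j$;
- $v(a)=v(a,e)$ for the first admissible $e$, if $a$ is a step of level below $i$.

The initial pairs from the second line of (6) have level $q$, so this covers all pairs.

Let $U$ be spanned by the differences $v(a,e)-v(a)$, over all steps and admissible branches. Below level $i$, a step of the first kind contributes no non-zero difference, and a step of the second kind contributes at most one. A step of the first kind of level $i$ contributes at most one. Every other step has level at least $i$ and uses only pairs of level at least $i$, so it contributes none. Hence $\dim U\le m(\sigma,i)$.

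Fix $\tau$. Let $V$ be the span of the forms $ux$ for $u\in U$, the form $x_0-c_\tau x$, and the forms $bx$ for $b\in D_\tau$. Every pair $a$ whose subcube contains $(\sigma,\tau)$ satisfies

$$f_a\equiv v(a)\,x \pmod V .$$

This is clear for initial pairs. For a step, take the branch $e$ that contains $(\sigma,\tau)$; by induction $f_a\equiv v(a,e)x\equiv v(a)x$.

The pairs used for the target have level $q$, so $x_0\in V$. Comparing coefficients shows that $U$ meets $C_\tau$. This proves (8).

Multiply (8) by $2^{-i}$ and sum over $\sigma$ and $i$. The right side becomes $\rho_F(2^q-1)$. A step of level $j$ has $2^j$ values of $\sigma$ in $Z'$. Its total weight on the left is at most $2^j2^{-j}=1$ if it is of the first kind, and at most $2^j\sum_{i>j}2^{-i}\le1$ if it is of the second. Q.E.D.

We can now show that Theorem 1 cannot be substantially improved.

**Theorem 5:**

1) Let $F\subseteq\mathbb R$ be any number field of degree $d$. In each of the cases (C), (M), (P), the supremum of $\operatorname{len}_{\mathbb Q}/\operatorname{len}_F$, over systems and targets with integer data, equals $d$.

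2) For infinitely many $r$, there are systems and targets in $r$ variables, with integer data of size polynomial in $r$, such that $\operatorname{len}_{\mathbb Q}/\operatorname{len}_{\mathbb R}\ge(1/4-o(1))r$ in cases (C) and (M). In case (P) the ratio is $\Omega(r/\log r)$.

**Proof:** Write $F=\mathbb Q(\alpha)$ with $\alpha$ a positive algebraic integer, and let $\ell\ge2$. Put $C=e_d+\operatorname{span}(e_1,\dots,e_{d-1})$. Apply Theorem 4 to the spaces $gC$, $g\in\Gamma$.

By (5), $\kappa_F\le\ell$. The linear span of $C$ has dimension $d$, and $0\notin C$. So by Lemma 3, every rational subspace of dimension at most $k-d$ misses some $gC$. Thus $\rho_{\mathbb Q}\ge d\ell-d+1$, and (7) gives

$$\frac{\operatorname{len}_{\mathbb Q}}{\operatorname{len}_F}\ \ge\ \frac{d\ell-d+1}{\ell+(2^h-1)/(2^q-1)} .$$

Let $q$, and then $\ell$, tend to infinity. Together with Theorem 1, this proves 1).

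For 2), take $\alpha=2^{1/d}$, $\ell=2$ and $q=h+\lceil\log_2d\rceil$. The ratio is at least $(d+1)/(2+1/d)$, and $\operatorname{len}_{\mathbb R}\le\operatorname{len}_F$. The matrices in $\Gamma$ have entries $O(d)$, and (6) has $d^{O(1)}$ axioms. In cases (C) and (M), $r=2d+O(\log d)$. In case (P), $N=O(\log d)$ and $r=O(d\log d)$. Q.E.D.

The rational derivation built in Theorem 1 stores several cuts in place of each irrational one. We show next that, without room to do so, the loss can be exponential.

**Theorem 6:** For every sufficiently large $n$ and every $d\ge2$, and in each of the cases (C), (M), (P), there are a system and a target with the following properties. They have $r=O(n^2d)$ variables, and integer data of size polynomial in $n$ and $d$.

1) Over $\mathbb Q(2^{1/d})$ there is a derivation with $n\,d^{O(1)}$ cuts and pool size $O(\log d)$.

2) Every derivation over $\mathbb Q$ with pool size less than $d/(4\sqrt n)$ has more than $2^{\sqrt n/3}$ cuts.

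In particular, given $\varepsilon>0$, take $d=n^c$ for a large integer constant $c$. Then 1) gives $r^{O(1)}$ cuts with pool size $O(\log r)$, while rational derivations with pool size at most $r^{1-\varepsilon}$ have $2^{r^{\Omega(1)}}$ cuts.

**Proof:** Take $\alpha=2^{1/d}$, $\ell=2$, $k=2d$, and $\Gamma$ from Lemma 3. The conditional system has *blocks* $x^0,\dots,x^n$ of $k$ variables each. It has *stages* $1,\dots,n$ of $h$ bits each, and the bits of stage $i$ name a matrix $g_i\in\Gamma$. The initial pairs state, with both signs, the equations

$$x^0=0,\qquad x^n_1=\dots=x^n_{d-1}=0,\qquad ux^i=(g_iu)\,x^{i-1}\quad(u=e_1,\dots,e_k).\tag{9}$$

The first two sets of equations are unconditional. The third is conditional on the value of stage $i$, for $i=1,\dots,n$. The target is $x^n_d$. In case (P) we take $N=n$.

*Proof of 1).* The inequalities $u_1x^0\ge0$ and $u_2x^0\ge0$ follow from the axioms. Given $u_1x^{i-1}\ge0$ and $u_2x^{i-1}\ge0$, we obtain each of $u_1x^i\ge0$ and $u_2x^i\ge0$ by enumerating stage $i$, using (5) and (9). By the same formulas, $u_1x^n\ge0$ gives the target. There are fewer than $2n2^h$ cuts, and the pool size is at most $h+3$.

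*Proof of 2).* We use two devices familiar in proof complexity, a random restriction [3] and repeated halving of the derivation [15].

Suppose 2) fails. Condition (3) holds for large $n$, so Lemma 2 gives a rational skeleton with $L\le2^{\sqrt n/3}$ steps and pool size $s<d/(4\sqrt n)$. Put $w=\lfloor\sqrt n\rfloor$, so that $4ws<d$. Regard the target as a pair whose subcube is the whole cube.

*The restriction.* Independently fix each stage, with probability $1/2$, to a uniformly random value. Let $Z_0$ be the resulting subcube. A pair $(Z,f)$ *survives* if $Z\cap Z_0\neq\emptyset$. A stage is *closed* for the pair if $Z$ or $Z_0$ fixes one of its bits.

Consider one pair and $w$ consecutive stages. A stage in which $Z$ fixes a bit is compatible with $Z_0$ with probability at most $3/4$. Any other stage is closed with probability $1/2$. So the pair survives with all these stages closed with probability at most $(3/4)^w$. For large $n$ we have $(L+1)n(3/4)^w<1$. We may therefore fix $Z_0$ so that neither the target nor any surviving step has $w$ consecutive closed stages.

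For a given pair, join blocks $i-1$ and $i$ whenever stage $i$ is closed. The resulting intervals of blocks are the *pieces* of the pair. For the target and the surviving steps, each piece has at most $w$ blocks.

*Explained pairs.* Let $S=(S_0,\dots,S_n)$ be a family of subspaces of $\mathbb Q^k$, let $J$ be a set of stages, and let the bit vector $\omega$ name $g_1,\dots,g_n$. Define $V(S,J,\omega)$ as the span of the forms

$$ux^i\quad(0\le i\le n,\ u\in S_i),\qquad ux^i-(g_iu)x^{i-1}\quad(i\in J,\ u\in\mathbb Q^k).$$

We say that $S$ *explains* a surviving pair $(Z,f)$, with closed stages $J$, if $f\in V(S,J,\omega)$ for all $\omega\in Z\cap Z_0$. Each spanning form lies within one piece. Hence this condition can be checked separately for the part of $f$ on each piece.

Call $S$ *thin above $j$* if $\dim S_i\le2s$ for all $i>j$, except that $\dim S_n$ may be as large as $2s+d-1$. We need the following fact.

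**(10)** *Let $S$ be thin above $j$, and let it explain all the surviving pairs used by a surviving step. Then $S$ explains the step on every piece that contains a block above $j+2w$.*

To prove (10), let the step be $(Z,f)$, with closed stages $J$, and let its branching bit lie in stage $i$. Every pair that it uses has its closed stages in $J\cup\{i\}$. Take $\omega\in Z\cap Z_0$. If $i\in J$, then the branch containing $\omega$ shows that $f\in V(S,J,\omega)$.

If $i\notin J$, change stage $i$ of $\omega$ so that it names any $g\in\Gamma$. The resulting $\omega^g$ is still in $Z\cap Z_0$, so $f\in V(S,J\cup\{i\},\omega^g)$. This settles all pieces except the two that contain blocks $i$ and $i-1$. Suppose one of these two contains a block above $j+2w$. Together they have at most $2w$ blocks, so all their blocks are above $j$.

The matrices are invertible, so we may use the equations of the closed stages to express every form on the upper piece in terms of $x^i$ alone. The spaces of $S$ on this piece then span a subspace $A\subseteq\mathbb Q^k$, and the part of $f$ becomes a vector $a$. In the same way the lower piece, expressed in terms of $x^{i-1}$, gives $B$ and $b$. We have

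$$ga+b\in gA+B\qquad\text{for all } g\in\Gamma,$$

and

$$\dim(A+\mathbb Qa)+\dim(B+\mathbb Qb)\le4ws+(d-1)+2\le k .$$

By Lemma 3, some $g\in\Gamma$ has $g(A+\mathbb Qa)\cap(B+\mathbb Qb)=0$. Hence $a\in A$ and $b\in B$, which proves (10).

*The halving.* For $0\le m\le L$ and $j\ge0$, define a family $S[m,j]$ as follows. For $i\le j$, its $i$-th space is $\mathbb Q^k$. For $i>j$, its $i$-th space is spanned by the coefficient vectors of $x^i$ in the pool after step $m$, together with $e_1,\dots,e_{d-1}$ if $i=n$. This family is thin above $j$. It explains the surviving initial pairs and the surviving members of that pool.

Put $j_\nu=2w(\nu+1)$. We prove the following by induction on $\nu$.

**(11)** *For every $m$, the family $S[m,j_\nu]$ explains all surviving steps numbered from $m+1$ to $m+2^\nu$.*

For $\nu=0$, apply (10) to $S[m,0]$ and step $m+1$. The pieces not covered by (10) lie in blocks $0,\dots,2w$, where the spaces of $S[m,j_0]$ are all of $\mathbb Q^k$.

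To pass from $\nu$ to $\nu+1$, put $j=j_\nu$ and $m'=m+2^\nu$. We may assume $m'<L$. Define

$$S_i=\begin{cases}S[m,j]_i+S[m',j]_i,& i\le j+2w,\\ S[m,j]_i,& i>j+2w.\end{cases}$$

Then $S$ is thin above $j$. We check, in order, that it explains each surviving step from $m+1$ to $m+2^{\nu+1}$.

Such a step uses only initial pairs, members of the pool after step $m$, and earlier steps in this range. So (10) covers its pieces that reach above $j+2w$. By the inductive hypothesis, the step is explained by $S[m,j]$ or by $S[m',j]$. On the remaining pieces, both of these families are contained in $S$, so $S$ explains the step there too. Since $S$ is contained in $S[m,j_{\nu+1}]$, (11) follows.

*The contradiction.* Take $m=0$ and $\nu=\lceil\sqrt n/3\rceil$. Then $S[0,j_\nu]$ explains all surviving steps, and hence the target. For large $n$ we have $j_\nu+w=w(2\nu+3)\le n$, so the piece of the target that contains block $n$ lies above $j_\nu$.

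The pool after step 0 is empty. On this piece, therefore, the only non-zero space of the family is $\operatorname{span}(e_1,\dots,e_{d-1})$, at block $n$. Expressing all forms on the piece in terms of $x^n$, we obtain $e_d\in\operatorname{span}(e_1,\dots,e_{d-1})$, which is false. Q.E.D.

The next three remarks concern the hypotheses of these theorems.

**Remark 1:** The target must be derived exactly. Given a real derivation, let $\Lambda$ bound the sum of the multipliers in each combination. Choose $\delta_0>0$ and put $\delta_i=(\Lambda+1)^i\delta_0$. Choose rational $G_i'$ with

$$G_i+\Lambda\delta_{i-1}\le G_i'\le G_i+\delta_i$$

on the box given by the bounds. By Farkas' lemma, the $G'_i$ form a rational derivation of $T+\delta$ for every rational $\delta\ge\Lambda\delta_L$. Since $\delta_0$ is arbitrary, the advantage of irrational cuts disappears if the target may be weakened by any positive amount. In particular, they do not shorten proofs of inconsistency.

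**Remark 2:** Cuts must be reusable. If each cut is used only once, as in a derivation tree written out in full, we can rescale so that its multiplier is 1. The conditions (1) are then linear in the remaining unknowns, and have a rational solution.

Nor does the infinitely large element $M$ of [16, Remark 2] shorten derivations for rational data. The finitely many identities and sign conditions of a derivation over $\mathbb Q(M)$ persist when $M$ is replaced by a large integer.

**Remark 3:** Rational derivations with a small pool do exist in Theorem 6, since enumeration of all the bits has pool size $O(n\log d)$. The limit on the pool is also nearly optimal. With pool size $O(d)$, one can derive the $4d$ inequalities $\pm x^i_j\ge0$ stage by stage, using $n\,d^{O(1)}$ rational cuts.

We return to Theorem 4, with no limit on the pool. Problems of minimum rank are known to encode polynomial equations [5]. We need an encoding that has a gap and constrains each vector separately.

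**Corollary 7:** Fix $\varepsilon>0$ and one of the cases (C), (M), (P). From any finite system $\Phi$ of polynomial equations with integer coefficients, one can compute in polynomial time a system and a target with integer data, and an integer $L$ in unary, such that for every ordered field $F$:

1) if $\Phi$ has a solution in $F$, then $\operatorname{len}_F\le L$;

2) otherwise, $\operatorname{len}_F\ge(2-\varepsilon)L$.

The constant 2 cannot be increased.

**Proof:** By adding unknowns, we may assume that each equation has one of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_c$, $\xi_a\xi_b=\xi_c$, in unknowns $\xi_1,\dots,\xi_n$. Let $\eta,\eta'$ have coordinates $0,\dots,n$. Consider the following affine spaces of vectors $(\eta,\eta')$, in each of which we also require $\eta_0=1$:

- the space $\eta'=\eta$;
- for each linear equation, the space in which $\eta$ satisfies it;
- for each equation $\xi_a\xi_b=\xi_c$, the space $\eta'_0=\eta_a$, $\eta'_b=\eta_c$.

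For all $1\le i<j\le\ell$, embed these spaces in $(\mathbb Q^{n+1})^\ell$, with $\eta$ in place $i$, $\eta'$ in place $j$, and zero elsewhere. These are the $C_\tau$, with repetitions to make their number a power of two.

If $\xi=(1,\xi_1,\dots,\xi_n)$ is a solution in $F$, then $(F\xi)^\ell$ meets every $C_\tau$. Indeed, we take $\eta=\xi$, and $\eta'=\xi$ or $\eta'=\xi_a\xi$. Thus $\kappa_F\le\ell+1$.

Suppose there is no solution in $F$, and let a subspace $U$ meet every $C_\tau$. For a set $I$ of places, let $U_I$ consist of the vectors of $U$ supported in $I$. Let $i<j$ belong to $I$, and suppose the projections of $U_I$ to places $i$ and $j$ both have dimension at most one. The first space in our list shows that both are spanned by one vector $\xi$ with $\xi_0=1$. The other spaces then show that $\xi$ solves $\Phi$, a contradiction.

So deleting a suitable one of $i,j$ from $I$ lowers $\dim U_I$ by at least two. Starting from all $\ell$ places and repeating, we obtain $\rho_F\ge2\ell-2$.

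Take $q=h$ and $L=(\ell+2)(2^q-1)$, with $\ell$ a constant such that $6/(\ell+2)\le\varepsilon$. Then (7) gives 1) and 2). The last assertion follows from Theorem 1, applied to $\xi^2=2$ and $\mathbb Q\subseteq\mathbb Q(\sqrt2)$. Q.E.D.

For Chvátal–Gomory refutations, the minimum length is NP-hard to approximate [13]. For the rules studied here, Corollary 7 gives hardness of an algebraic kind. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of integer polynomial equations.

**Corollary 8:** In cases (C) and (P), for integer data and $L$ in unary:

1) deciding whether $\operatorname{len}_{\mathbb R}\le L$ is $\exists\mathbb R$-complete;

2) deciding whether $\operatorname{len}_{\mathbb Q}\le L$ is Turing equivalent to Hilbert's tenth problem over $\mathbb Q$.

In all three cases, both hardness assertions hold even for approximating the length within any constant factor below 2.

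**Proof:** Hardness is Corollary 7. Conversely, in cases (C) and (P) there are at most $r$ disjunctions. The existence of a derivation with at most $L$ cuts is therefore an existential sentence of polynomial size, whose unknowns are the coefficients and multipliers in (1). Over $\mathbb Q$, its sign conditions can be expressed by sums of four squares. Q.E.D.
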